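\documentclass[10pt,onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\overC}{\overline{C}}

\begin{document}

\title{A Short Proof of the Partial Strong Converse for\\ Discrete Memoryless Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan and Bloch showed that, on a degraded discrete memoryless wiretap channel with vanishing leakage, tolerating a decoding error probability $\eps<1$ does not increase the secrecy capacity. We give a short, self-contained proof. The eavesdropper's output symbols are replaced by the legitimate receiver's, one at a time, and we follow the $\ell_\alpha$ norm of the posterior distribution of the message for $\alpha=1+\lambda/n$. A first-order Taylor expansion controls each replacement. The converse needs no auxiliary output distribution, minimax theorem, hypothesis test or concentration inequality. It also makes no use of degradedness, so it applies to every memoryless wiretap channel with finite alphabets. All six secrecy metrics of Tan and Bloch are treated. The sixth must vanish at every positive threshold, and the fifth is vacuous, so that the capacity under it is the Shannon capacity of the main channel.
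\end{abstract}

\section{Introduction}
A confidential message sent over a shared medium reaches other receivers besides the intended one. In the {\em wiretap channel} model, a sender encodes a message $M$ into $X^n$, the legitimate receiver must recover $M$ from $Y^n$, and the eavesdropper should learn almost nothing about $M$ from $Z^n$. For a discrete memoryless wiretap channel (DM-WTC) $W:\calX\to\calY\times\calZ$, the largest rate at which the error probability and the leakage can both vanish is \cite{CK78}
\begin{equation}
C(W):=\sup_{U-X-(Y,Z)} I(U;Y)-I(U;Z). \label{eqn:C}
\end{equation}
The supremum is over finite-valued $U$, with $P_{YZ|X}=W$. If $W$ is degraded, \eqref{eqn:C} reduces to Wyner's formula $\max_{P_X}I(X;Y)-I(X;Z)$ \cite{Wyner}.

The main result of Tan and Bloch \cite[Thm.~3]{TB} is that degraded DM-WTCs satisfy a {\em partial strong converse}: at rates above $C(W)$, vanishing leakage forces the error probability to tend to one. In this paper, we derive that theorem from a Taylor expansion and a telescoping product.

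\subsection{Related Work}
The proof in \cite{TB} starts from a general information spectrum formula for the capacity. It bounds this formula by a spectral conditional mutual information rate, brings in an optimal conditional distribution of $Y$ given $Z$ through the Karush--Kuhn--Tucker conditions, and ends with Chebyshev's inequality.

The shortest other route that we know is that of Hayashi, Tyagi and Watanabe \cite{HTW}, refined by Yang, Schaefer and Poor \cite{YSP}. A code is turned into a test between $W$ and an auxiliary channel under which $X-Z-Y$ is Markov. In \cite{HTW}, a Stein lemma for channels then evaluates the test, and a minimax identity selects the auxiliary channel. The resulting bound is $\max_{P_X}I(X;Y|Z)$, which is tight for degraded channels. These results allow non-vanishing leakage, which ours do not. They are stated for the variational distance, and so do not directly cover weak secrecy.

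Non-degraded channels have required heavier tools. Graves and Wong \cite{GW15,GW17} used equal-image-size partitions. Tyagi and Watanabe \cite{TW} combined a change of measure with a penalized variational formula, under variational distance secrecy. Cheng, Hirche and Tomamichel \cite{CHT} recently found the exact strong converse exponent, even for quantum channels, under a joint fidelity criterion. They use a R\'enyi private information of fixed order and prove a continuity theorem for its regularization. Wei and Ulukus \cite{WU} proposed a Chernoff bound argument under weak secrecy. However, the exponential decay of the success probability asserted there does not hold in general; see Section~\ref{sec:general}.

\subsection{Summary of Our Approach}
The weak converse of Csisz\'ar and K\"orner \cite{CK78} can be read as follows. Pass from $Z^n$ to $Y^n$ by exchanging one symbol at a time. Each exchange lowers the conditional entropy of $M$ by at most $C(W)$.

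We make the same exchanges, but follow the expected $\ell_\alpha$ norm of the posterior of $M$, where $\alpha=1+s$. Each exchange multiplies this quantity by at most $1+sC(W)+o(s)$, and at the end it dominates the probability of correct decoding. The obstacle is at the start: for fixed $s$, rare outputs that reveal $M$ to the eavesdropper can dominate the norm. We therefore take $s=\lambda/n$. All $n$ exchanges together then cost only a constant factor, about $e^{\lambda C(W)}$, so events of vanishing probability are harmless. At rate $R$, the limiting success probability is at most $e^{-\lambda(R-C(W))}$, and $\lambda$ is arbitrary.

Several ingredients are borrowed. The norm and its use in strong converses are due to Arimoto \cite{Ari73,Ari77}. The first-order expansion is a uniform version of Gallager's formula for the slope of his function $E_0$ \cite{Gallager}. Letter-by-letter R\'enyi bounds with tilted distributions appear in \cite{PV,Oohama}. What we have not found in earlier work is the comparison of the two outputs in Theorem~\ref{thm:compare} and its use at order $1+\lambda/n$.

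\subsection{Main Contributions}
Our contribution is the proof. We recover \cite[Thm.~3]{TB}, including its assertion about optimistic capacities, with two necessary clarifications concerning the fifth and sixth secrecy metrics (Section~\ref{sec:specific}). The same argument gives the known extension to non-degraded DM-WTCs. We also include a short proof of the direct part, so no coding theorem is assumed. Alphabets are finite throughout; the general formula and the Gaussian extension in \cite{TB} are not reproved.

\subsection{Paper Organization}
Section~\ref{sec:defs} fixes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:concl} discusses the scope of the method. All proofs are in Section~\ref{sec:proofs}, where the converse occupies Sections~\ref{sec:prf_exp}--\ref{sec:prf_conv}.

\section{System Model and Definitions}\label{sec:defs}
\subsection{Basic Notations}
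Random variables take finitely many values. Logarithms are natural, and $v\log v$ and $v\log^2v$ are zero at $v=0$. We write $[i:j]:=\{i,\ldots,j\}$. The variational distance is $\mathbb{V}(P,Q):=\max_{\mathcal{A}}|P(\mathcal{A})-Q(\mathcal{A})|$.

\subsection{System Model}
A DM-WTC acts on blocks by $W^n(y^n,z^n|x^n)=\prod_{t=1}^nW(y_t,z_t|x_t)$, without feedback. It is {\em degraded} if $W(y,z|x)=W_1(y|x)W_2(z|y)$ for some channels $W_1,W_2$.

A code of blocklength $n$ consists of a message $M$ uniform on $[1:M_n]$, a stochastic encoder $P_{X^n|M}$, and a decoder $\varphi_n:\calY^n\to[1:M_n]$. Its error probability is $\eps_n:=\Pr(\varphi_n(Y^n)\ne M)$. A sequence of codes has {\em rate} $\liminf_{n\to\infty}\frac1n\log M_n$. The {\em leakage density} of a code is the random variable
\begin{equation}
\imath:=\log\frac{P_{MZ^n}(M,Z^n)}{P_M(M)P_{Z^n}(Z^n)}=\log\big(M_nP_{M|Z^n}(M|Z^n)\big). \label{eqn:density}
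\end{equation}

\begin{definition}[\cite{BL,TB}]
For $\eta>0$, the six {\em secrecy metrics} are
\begin{align*}
\bbS_1&:=I(M;Z^n), & \bbS_2&:=\mathbb{V}(P_{MZ^n},P_M\times P_{Z^n}), & \bbS_3^\eta&:=\Pr(\imath>\eta),\\
\bbS_4&:=\bbS_1/n, & \bbS_5&:=\bbS_2/n, & \bbS_6^\eta&:=\Pr(\imath>n\eta).
\end{align*}
A sequence of codes is {\em $i$-secure} if $\bbS_i\to0$. For $i=6$, this is required for every $\eta>0$. For $i=3$, our results hold whether it is required for one $\eta>0$ or for all.
\end{definition}

\begin{definition}[\cite{TB}]
For $\eps\in[0,1)$, the {\em capacity} $C^{(i)}_\eps$ is the supremum of the rates of $i$-secure sequences with $\limsup_n\eps_n\le\eps$. For $\eps\in(0,1]$, the {\em optimistic capacity} $\overC^{(i)}_\eps$ is the infimum of those $R$ for which every $i$-secure sequence of rate at least $R$ has $\liminf_n\eps_n\ge\eps$. The {\em partial strong converse} holds under metric $i$ if $C^{(i)}_0=\overC^{(i)}_1$.
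\end{definition}

\section{Main Results}\label{sec:results}
\subsection{Basic Quantities}
Let $s\in(0,\frac12]$ and $\alpha:=1+s$. For a message $M$ and an observation $O$, define
\begin{equation}
G_s(M|O):=\sum_o\Big(\sum_mP_{MO}(m,o)^\alpha\Big)^{1/\alpha}. \label{eqn:G}
\end{equation}
This is the expected $\ell_\alpha$ norm of the posterior of $M$. For a pair $(U,B)$, define
\begin{equation}
A_s(U;B):=\sum_b\Big(\sum_uP_U(u)P_{B|U}(b|u)^\alpha\Big)^{1/\alpha}. \label{eqn:A}
\end{equation}
Jensen's inequality gives $A_s(U;B)\ge\sum_bP_B(b)=1$.

\begin{lemma}[First-Order Expansion]\label{lem:exp}
Let $B$ take values in a fixed finite set $\calB$. As $s\downarrow0$,
\begin{equation}
A_s(U;B)=1+sI(U;B)+o(s),
\end{equation}
uniformly over the alphabet of $U$ and the distribution of $(U,B)$.
\end{lemma}

\subsection{Results for Arbitrary Discrete Memoryless Wiretap Channels}\label{sec:general}
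\begin{theorem}[Comparison of the Two Outputs]\label{thm:compare}
There is a function $r(s)\ge0$, depending only on $|\calY|$ and $|\calZ|$ and tending to zero as $s\downarrow0$, such that every code of blocklength $n$ for a DM-WTC $W$ satisfies
\begin{equation}
G_s(M|Y^n)\le e^{ns(C(W)+r(s))}\,G_s(M|Z^n)\qquad\text{for all }s\in(0,\tfrac12]. \label{eqn:compare}
\end{equation}
\end{theorem}

\begin{theorem}[Converse and Direct Parts]\label{thm:parts}
Let $W$ be a DM-WTC.
\begin{enumerate}
\item[(a)] Let $\eta>0$. If a sequence of codes has rate greater than $C(W)+\eta$ and $\bbS_6^\eta\to0$, then $\eps_n\to1$.
\item[(b)] For every $R<C(W)$, some sequence of codes has rate at least $R$, $\eps_n\to0$ and $\bbS_1\to0$.
\end{enumerate}
\end{theorem}

The convergence in (a) need not be exponential. Suppose that $C(W)<R<\max_{P_X}I(X;Y)$. Let the sender use a reliable channel code of rate $R$ with probability $n^{-2}$, and send a fixed word otherwise. Then $\bbS_1\le n^{-2}\log M_n\to0$, while $1-\eps_n\ge(1-o(1))n^{-2}$.

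\subsection{The Partial Strong Converse}\label{sec:specific}
\begin{theorem}[DM-WTCs]\label{thm:main}
Every DM-WTC $W$ satisfies the partial strong converse under each metric $i\in[1:6]$. More precisely, for all $\eps\in[0,1)$ and $\eps'\in(0,1]$,
\begin{equation}
C^{(i)}_\eps=\overC^{(i)}_{\eps'}=
\begin{cases}
C(W), & i\in\{1,2,3,4,6\},\\
\max_{P_X}I(X;Y), & i=5.
\end{cases}
\end{equation}
If $W$ is degraded, then $C(W)=\max_{P_X}I(X;Y)-I(X;Z)$.
\end{theorem}

For degraded $W$, this is \cite[Thm.~3]{TB}, subject to two remarks. Both are illustrated by the binary channel $Y=Z=X$, for which $C(W)=0$.

First, \cite{TB} gives the value $C(W)$ for $i=5$ as well. But $\bbS_5\le1/n$ for every code, so this metric imposes no constraint, as Graves and Wong also observed \cite{GW17}. In the example, the capacity under $\bbS_5$ is $\log2$.

Second, $\bbS_6^\eta$ has to vanish for every $\eta>0$, which is how the proof in \cite{TB} uses it. In the example, for a single $\eta<\log2$, a code with $\lfloor e^{n\eta}\rfloor$ distinct codewords has positive rate, no errors and $\bbS_6^\eta=0$.

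\section{Conclusion and Future Work}\label{sec:concl}
For DM-WTCs, the partial strong converse follows from the usual weak converse once entropy is replaced by an $\ell_\alpha$ norm with $\alpha-1$ of order $1/n$.

Stationarity plays little part. If the $t$-th channel use is governed by its own channel $W_t$ on the same finite alphabets, the $t$-th exchange in Section~\ref{sec:prf_compare} costs at most $e^{s(C(W_t)+r(s))}$. Theorem~\ref{thm:parts}(a) therefore holds with $\limsup_n\frac1n\sum_{t=1}^nC(W_t)$ in place of $C(W)$. This is the converse bound behind \cite[Thm.~4]{TB}, here without symmetry or degradedness.

Two restrictions remain. The uniformity in Lemma~\ref{lem:exp} relies on finite output alphabets, and the limit in Section~\ref{sec:prf_conv} relies on vanishing leakage. It would be interesting to adapt the argument to Gaussian channels, or to the non-vanishing leakage allowed in \cite{HTW,TW}.

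\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:exp}}\label{sec:prf_exp}
\begin{proof}
For $v\in[0,1]$ and $|h|\le\frac12$, the second derivative of $v^{1+h}$ in $h$ is at most $v^{1/2}\log^2v$, which is bounded. Hence, uniformly in $v\in[0,1]$,
\begin{equation}
v^{1+h}=v+h\,v\log v+O(h^2). \label{eqn:taylor}
\end{equation}
Put $a_b:=\sum_uP_U(u)P_{B|U}(b|u)^\alpha\in[0,1]$. Using \eqref{eqn:taylor} with $h=s$ and averaging over $u$, we get
\begin{equation}
a_b=P_B(b)+O(s),\qquad \sum_ba_b=1-sH(B|U)+O(s^2).
\end{equation}
Using it again with $h=1/\alpha-1=-s+O(s^2)$, we get
\begin{equation}
a_b^{1/\alpha}=a_b-s\,a_b\log a_b+O(s^2)=a_b-sP_B(b)\log P_B(b)+o(s),
\end{equation}
since $v\log v$ is uniformly continuous on $[0,1]$. Summing over $b$ gives $A_s(U;B)=1-sH(B|U)+sH(B)+o(s)$. All remainders are bounded in terms of $s$ and $|\calB|$ alone.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}\label{sec:prf_compare}
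\begin{proof}
By Lemma~\ref{lem:exp} and \eqref{eqn:C}, there is a function $r$ of the stated kind such that $A_s(U;Y)-A_s(U;Z)\le s(C(W)+r(s))$ for every chain $U-X-(Y,Z)$ with $P_{YZ|X}=W$. Since $A_s(U;Z)\ge1$ and $C(W)\ge0$, it follows that
\begin{equation}
A_s(U;Y)\le\kappa\,A_s(U;Z),\qquad\text{where }\kappa:=e^{s(C(W)+r(s))}. \label{eqn:one_letter}
\end{equation}

Fix $t\in[1:n]$ and let $T:=(Y_1,\ldots,Y_{t-1},Z_{t+1},\ldots,Z_n)$. For a value $\tau$ of $T$ with positive probability, define a chain $U-X-(Y,Z)$ by
\begin{equation}
P_U(m):=\frac{P_{MT}(m,\tau)^\alpha}{c},\qquad P_{X|U}(x|m):=P_{X_t|MT}(x|m,\tau),\qquad P_{YZ|X}:=W,
\end{equation}
where $c:=\sum_mP_{MT}(m,\tau)^\alpha$ and $m$ ranges over the messages with $P_{MT}(m,\tau)>0$. The channel is memoryless, so the law of $(Y_t,Z_t)$ given $(M,T,X_t)$ is $W(\cdot,\cdot|X_t)$. Thus $P_{MTY_t}(m,\tau,y)=P_{MT}(m,\tau)P_{Y|U}(y|m)$, and likewise for $Z_t$. By \eqref{eqn:one_letter},
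\begin{align}
\sum_y\Big(\sum_mP_{MTY_t}(m,\tau,y)^\alpha\Big)^{1/\alpha}&=c^{1/\alpha}A_s(U;Y)\nonumber\\
&\le\kappa\,c^{1/\alpha}A_s(U;Z)=\kappa\sum_z\Big(\sum_mP_{MTZ_t}(m,\tau,z)^\alpha\Big)^{1/\alpha}.
\end{align}
Summing over $\tau$ yields
\begin{equation}
G_s(M|Y_1,\ldots,Y_t,Z_{t+1},\ldots,Z_n)\le\kappa\,G_s(M|Y_1,\ldots,Y_{t-1},Z_t,\ldots,Z_n).
\end{equation}
Chaining these inequalities for $t=1,\ldots,n$ proves \eqref{eqn:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parts}(a)}\label{sec:prf_conv}
\begin{proof}
An entry of a vector is at most its $\ell_\alpha$ norm, so
\begin{equation}
1-\eps_n=\sum_{y^n}P_{MY^n}(\varphi_n(y^n),y^n)\le G_s(M|Y^n). \label{eqn:bob}
\end{equation}
By \eqref{eqn:density}, the posterior $P_{M|Z^n}(M|Z^n)$ is at most $e^{n\eta}/M_n$ outside an event of probability $\bbS_6^\eta$, and it never exceeds one. Jensen's inequality therefore gives
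\begin{equation}
G_s(M|Z^n)^\alpha\le\sum_{z^n}P_{Z^n}(z^n)\sum_mP_{M|Z^n}(m|z^n)^\alpha=\bbE\big[P_{M|Z^n}(M|Z^n)^s\big]\le\bbS_6^\eta+\Big(\frac{e^{n\eta}}{M_n}\Big)^s. \label{eqn:eve}
\end{equation}
Choose $R>C(W)+\eta$ with $M_n\ge e^{nR}$ for all large $n$. Fix $\lambda>0$ and set $s=\lambda/n$. For large $n$, \eqref{eqn:bob}, \eqref{eqn:compare} and \eqref{eqn:eve} combine to give
\begin{equation}
1-\eps_n\le e^{\lambda(C(W)+r(\lambda/n))}\Big(\bbS_6^\eta+e^{-\lambda(R-\eta)}\Big)^{1/(1+\lambda/n)}.
\end{equation}
As $n\to\infty$, the right-hand side tends to $e^{-\lambda(R-\eta-C(W))}$. Letting $\lambda\to\infty$ shows that $\eps_n\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parts}(b)}
This part is standard. We use Wyner's randomized code \cite{Wyner,CK78}, and apply Jensen's inequality to the leakage as in \cite{Hayashi11,HouKramer} and to the error probability as in \cite{YAG}.

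\begin{proof}
If $R\le0$, a single message suffices. Otherwise, choose $U-X-(Y,Z)$ and $R'$ with $I(U;Z)<R'<I(U;Y)-R$. Let $M_n:=\lceil e^{nR}\rceil$ and $K:=\lceil e^{nR'}\rceil$. Draw words $U^n(m,k)$, for $m\in[1:M_n]$ and $k\in[1:K]$, independently from $P_U^n$. The encoder picks $L$ uniformly from $[1:K]$ and passes $U^n(M,L)$ through $P_{X|U}^n$. The decoder finds a pair $(m,k)$ of largest posterior probability and outputs $m$.

For $B\in\{Y,Z\}$, let
\begin{equation}
\rho_B(m,k):=\frac{P_{B|U}^n(B^n|U^n(m,k))}{P_B^n(B^n)},\qquad\rho_B:=\rho_B(M,L).
\end{equation}
Given $(M,L)$, the transmitted word and the outputs, every other word still has law $P_U^n$. Its ratio $\rho_B(m,k)$ thus has conditional mean one.

For a fixed codebook, the posterior probability of the true pair is $\pi=\rho_Y/\sum_{m,k}\rho_Y(m,k)$, and $\eps_n\le\bbE[1-\pi]\le\bbE\log(1/\pi)$. Moreover,
\begin{equation}
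\bbS_1\le\bbS_1+D(P_{Z^n}\|P_Z^n)=\bbE\log\Big(\frac1K\sum_k\rho_Z(M,k)\Big).
\end{equation}
Now average over the codebook, using Jensen's inequality to move the conditional means inside the logarithms. For any $\theta\in(0,1]$,
\begin{align}
\bbE[\eps_n+\bbS_1]&\le\bbE\log\Big(1+\frac{M_nK}{\rho_Y}\Big)+\bbE\log\Big(1+\frac{\rho_Z}{K}\Big)\nonumber\\
&\le\frac1\theta\Big((M_nK)^\theta\,\bbE[\rho_Y^{-\theta}]+K^{-\theta}\,\bbE[\rho_Z^\theta]\Big), \label{eqn:direct}
\end{align}
because $\theta\log(1+v)\le\log(1+v^\theta)\le v^\theta$ for $v\ge0$. The variable $\log\rho_B$ is a sum of $n$ i.i.d.\ finite-valued terms of mean $I(U;B)$. Hence $\frac1n\log\bbE[\rho_B^{\pm\theta}]$ does not depend on $n$, and equals $\pm\theta I(U;B)+o(\theta)$ as $\theta\downarrow0$. Since $M_nK\le4e^{n(R+R')}$ and $K\ge e^{nR'}$, the choice of $R'$ makes \eqref{eqn:direct} tend to zero for a small fixed $\theta$. For each $n$, keep a codebook for which $\eps_n+\bbS_1$ is at most its average.
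\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We first compare the metrics, as in \cite{BL}. For $\eta,\eta'>0$,
\begin{equation}
\bbS_2\le\sqrt{\bbS_1/2},\qquad \bbS_3^\eta\le\frac{\bbS_2}{1-e^{-\eta}},\qquad \bbS_6^\eta\le\bbS_3^{\eta'}\ \text{ if }n\eta\ge\eta',\qquad \bbS_6^\eta\le\frac{\bbS_4+1/n}{\eta}.
\end{equation}
The first is Pinsker's inequality. The second holds because the event $\{\imath>\eta\}$ has probability at most $e^{-\eta}\bbS_3^\eta$ under $P_M\times P_{Z^n}$. The third is immediate. The fourth is Markov's inequality, since $\max\{\imath,0\}\le\imath+e^{-\imath}$ and $\bbE[e^{-\imath}]\le1$. So, for $i\ne5$, $1$-security implies $i$-security, which in turn implies $6$-security.

Let $i\ne5$. By Theorem~\ref{thm:parts}(b), for every $R<C(W)$ there is an $i$-secure sequence of rate at least $R$ with $\eps_n\to0$. Hence $C^{(i)}_\eps$ and $\overC^{(i)}_{\eps'}$ are at least $C(W)$. By Theorem~\ref{thm:parts}(a) with $\eta$ small enough, every $i$-secure sequence of rate above $C(W)$ has $\eps_n\to1$. Hence both are at most $C(W)$.

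Every sequence of codes is $5$-secure, just as every sequence is $1$-secure when $Z$ is constant. The case $i=5$ therefore follows from the case $i=1$ for the channel with $Z$ replaced by a constant. For that channel, \eqref{eqn:C} equals $\max_{P_X}I(X;Y)$ by data processing.

Finally, if $W$ is degraded, then $U-X-Y-Z$ is a Markov chain, and
\begin{equation}
I(U;Y)-I(U;Z)=\big[I(X;Y)-I(X;Z)\big]-\big[I(X;Y|U)-I(X;Z|U)\big].
\end{equation}
The second bracket is non-negative by data processing and is zero for $U=X$. Thus $C(W)=\max_{P_X}I(X;Y)-I(X;Z)$.
\end{proof}

\end{document}
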